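# On the divergence of local asynchronous multisplitting iteration methods for coupled and higher-order elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the convergence theory of asynchronous multisplitting methods extends from H-matrices to the symmetric positive definite matrices of elliptic problems. In two settings we prove that a consistent local linear method can converge for all delays only if the differential operator decouples into scalar second-order equations. In the first, the matrix and the method are periodic, and the synchronous method converges under periodic boundary conditions. Without decoupling, suitable bounded delays then cause exponential divergence on every problem containing a large enough patch of periods, even if whole subdomains are communicated at once. In the second, the matrix is a finite element matrix of a constant-coefficient second-order Dirichlet problem on a quasi-uniform mesh, and each node has its own delay. Without decoupling, every consistent linear iteration on nodal values that converges for all delays must couple nodes at a distance bounded below independently of the mesh size. Both results apply to isotropic linear elasticity, and the first also applies to the biharmonic equation.

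*MSC:* 65F10; 65N55; 65Y05

*Keywords:* System of linear equations; Matrix multisplitting; Asynchronous iteration; Positive definite matrix; Linear elasticity

## 1. Introduction

Consider a large sparse system of linear equations

$$Ax=b,\qquad A\ \text{symmetric positive definite}, \tag{1}$$

with solution $x^*$. A multisplitting $(B_k,C_k,E_k)$ $(k=1,\dots,K)$ of $A$ consists of splittings $A=B_k-C_k$ and diagonal weighting matrices with $\sum_kE_k=I$ [16]. If processor $k$ performs $\mu_k$ local steps before the results are combined, we obtain

$$x^{p+1}=Hx^p+Mb,\qquad H=\sum_{k=1}^KE_k(B_k^{-1}C_k)^{\mu_k}=I-MA. \tag{2}$$

In an asynchronous implementation the processors do not wait for each other, so different parts of the vector they read have different ages. Chazan and Miranker [8] showed that $\rho(|H|)<1$ is necessary and sufficient for convergence under all componentwise delays. An extensive theory for M-matrices and H-matrices has followed; see [3,11,12].

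Much less is known for positive definite matrices. O'Leary and White [16] treated the synchronous method with scalar weights. Castel et al. [7] studied nonstationary and asynchronous versions, which go back to Bru et al. [5], under further conditions on the splittings and weights. Bai [2] replaced scalar nonnegative weights by a descent condition, and suggested this as a route to an asynchronous theory for positive definite matrices. The more recent results of Avron et al. [1], El Kerim et al. [9], and Carson and Ma [6] tie the step size to a bound on the delays.

The criterion of [8] tests one given matrix $H$. It does not say whether better splittings, more overlap, more local steps or negative weights would succeed. Nor is it necessary when the values of a subdomain travel together in one message.

In this paper we show that for a large class of problems none of these choices helps. Let $Q(\xi)$, $\xi\in\mathbb R^d$, be a real symmetric $s\times s$ matrix of homogeneous polynomials of degree $2m\ge2$, positive definite for $\xi\neq0$. We say that $Q$ *decouples* if $m=1$ and there is a nonsingular real matrix $G$ such that $G^{\rm T}Q(\xi)G$ is diagonal for all $\xi$. The biharmonic symbol $|\xi|^4$ does not decouple. For $d\ge2$, neither does the symbol of isotropic elasticity,

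$$Q(\xi)=\mu_0|\xi|^2I+(\lambda_0+\mu_0)\xi\xi^{\rm T},\qquad \mu_0>0,\quad\lambda_0+\mu_0>0. \tag{3}$$

Indeed, for no $g\ne0$ do all the vectors $Q(\xi)g$ lie on one line.

We prove two theorems for symbols that do not decouple.

- Theorem 3.1 allows messages of any size. Every consistent periodic local method whose synchronous version converges under periodic boundary conditions diverges for some bounded delays, once the problem contains a large enough patch of periods.
- Theorem 4.1 concerns constant-coefficient second-order Dirichlet problems on quasi-uniform meshes, with a separate delay for each node. It excludes every consistent linear iteration on nodal values whose reach is below a mesh-independent length. No periodicity, symmetry or bound on the coefficients of the method is assumed.

To our knowledge, no earlier result excludes all local methods for these problems. The closest continuous results concern the failure of the maximum modulus principle for elliptic systems; see Kresin and Maz'ya [14]. Our proof of Theorem 3.1 uses Protasov's link between extremal norms and invariant cones [17].

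## 2. The asynchronous multisplitting iteration methods

We consider iterations $y\mapsto Hy+Mb$ that are *consistent* with (1), in the sense that

$$(I-H)J=MA \tag{4}$$

for a matrix $J$. Then $Jx^*$ is a fixed point. For (2) we have $J=I$. If every processor keeps its own copy of the unknowns in its subdomain, then $J$ is the stack of the restriction matrices. The vector $y$ is partitioned into *blocks* $y_j$, each of which is always communicated as a whole.

**Method 2.1** (*Asynchronous Multisplitting Method*).

1. Choose $y^0$ and set $p:=0$.
2. For each block $j$, take an integer $\tau_j(p)\in[0,p]$ and set $\hat y_j:=y_j^{\tau_j(p)}$.
3. Set $y^{p+1}:=H\hat y+Mb$ and $p:=p+1$, and return to Step 2.

We require $\tau_j(p)\to\infty$. This is the standard model [12], restricted to schedules that update all blocks at each step. Negative results for it therefore hold for the standard model. Likewise, constant numbers $\mu_k$ are a special case of varying ones.

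We also consider the *current-value variant*. There only one block $j$ is replaced at each step, every block is replaced infinitely often, and the replaced block uses its own current value, so that $\tau_j(p)=p$.

Passing to the errors, we set $b=0$. We call $H$ *asynchronously convergent* if $y^p\to0$ in Method 2.1 for all $y^0$ and all schedules. We say that $H$ *diverges with bounded delays* if $\limsup|y^p|^{1/p}>1$ for some $y^0$ and some schedule with $\sup_{j,p}(p-\tau_j(p))<\infty$.

Let $D_j$ be the coordinate projection onto block $j$. For a path $\pi=(j_0,\dots,j_n)$ of length $n$, put
$$H_\pi=D_{j_n}HD_{j_{n-1}}\cdots HD_{j_0}.$$
A *signed sum* is a matrix $X=\sum_\pi\sigma_\pi H_\pi$, where $\sigma_\pi\in\{-1,0,1\}$ and all paths have the same length $n\geq1$. Products of signed sums are signed sums. For any finite family of vectors $v_i\in\mathbb R^N$, choosing signs according to the best coordinate gives

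$$\max_{\sigma_i=\pm1}\Big|\sum_i\sigma_iv_i\Big|\ge N^{-1}\sum_i|v_i|. \tag{5}$$

The following lemmas adapt the sign argument of [8] to blocks. Call a vector *available* if each of its blocks is the corresponding block of an iterate already computed.

**Lemma 2.1.** *Let $y',y''$ be available and let $X$ be a signed sum. There is a finite sequence of steps, called a round, whose iterates make available two vectors with difference $X(y'-y'')$. The round reads only $y'$, $y''$ and its own iterates, and its length depends only on $X$.*

**Proof.** Define lists of block values by

$$Y_j^0=\{y_j',y_j''\},\qquad Y_k^{l+1}=\sum_jH_{kj}Y_j^l, \tag{6}$$

where the sum ranges over all choices of one entry from each list. Applying $H$ to every vector in $\prod_jY_j^l$ computes all the lists $Y_k^{l+1}$. The entries of $Y_k^n$ are the sums $\sum_\pi H_\pi y^\pi$ over the paths of length $n$ ending at $k$, with $y^\pi\in\{y',y''\}$ chosen independently for each path. Two such entries have difference $(X(y'-y''))_k$. □

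**Lemma 2.2.** *Let $I-H$ be nonsingular, and let some signed sum $X$ satisfy $\rho(X)>1$. Then $H$ diverges with bounded delays. If $\rho(H_{jj})<1$ for all $j$, the same holds for the current-value variant.*

**Proof.** The available vectors $y'=Hy^0$ and $y''=y^0$ can have any prescribed difference. Repeating the round for $X$ proves the first assertion.

For the second, we first modify $X$. Since $\limsup_t|\operatorname{tr}X^t|^{1/t}=\rho(X)$, the sum of $|\operatorname{tr}H_\pi|$ over the closed paths of length $n$ grows exponentially along a subsequence. Constant paths contribute $o(1)$. Every other closed path has a cyclic shift with $j_0\ne j_1$ and the same trace. Hence for some $n$ the sum over closed paths with $j_0\neq j_1$ exceeds the order of $H$. Take $\sigma_\pi=\operatorname{sign}\operatorname{tr}H_\pi$ on these paths and $\sigma_\pi=0$ on all others. The trace of the new $X$ exceeds its order, so $\rho(X)>1$.

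In the definition of $Y_k^1$ in (6), replace the list $Y_k^0$ by the single value
$$w_k=(I-H_{kk})^{-1}\sum_{j\ne k}H_{kj}y_j'.$$
This affects only paths with $j_0=j_1$, so the round still yields the difference $X(y'-y'')$. Every entry of $Y_k^l$ now arises from $w_k$ by $l$ consecutive current-value updates of block $k$. Moreover, $w_k$ is the limit, as $\nu\to\infty$, of $\nu$ such updates reading $y'$.

Use these $\nu$ updates wherever $w_k$ is needed. The resulting round acts on triples $(y',y'',\text{current iterate})$ by a matrix $\Psi_\nu$. These matrices converge to a matrix $\Psi$ that multiplies $y'-y''$ by $X$. Choose $\varrho\in(1,\rho(X))$ different from the moduli of the eigenvalues of $\Psi$. The spectral projection of $\Psi$ for $|\lambda|>\varrho$ cannot vanish on all initial triples $(Hy^0,y^0,Hy^0)$, since otherwise $X^t=O(\varrho^t)$. By continuity the same holds for $\Psi_\nu$ with $\nu$ large. Repeating that round gives exponential divergence. □

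**Lemma 2.3.** *If $H$ is asynchronously convergent, there are norms $\|\cdot\|_j$ on the blocks and a number $\vartheta<1$ such that*
$$\|(Hy)_k\|_k\le\vartheta\max\{\|y_j\|_j:H_{kj}\neq0\}\qquad\text{for all }y\text{ and }k.$$

**Proof.** We have $\rho(H)<1$, so $v=Hy^0-y^0$ is arbitrary. Continuing (6) indefinitely is an admissible schedule, so the diameters of the lists $Y_k^n$ tend to zero. By (5), the sum of $|H_\pi v|$ over all paths of length $n$ tends to zero. Hence so does the sum of $\|H_\pi\|$. The latter is submultiplicative in $n$ and therefore decays geometrically.

Let $\mathcal B$ be the Euclidean unit ball, and let $\mathcal B_k$ be the closure of $\sum_\pi\vartheta^{-|\pi|}H_\pi\mathcal B$, summed over the paths of all lengths $|\pi|\ge0$ ending at $k$. For $\vartheta$ close to $1$, this is the unit ball of a norm on block $k$. By construction, $\sum_jH_{kj}\mathcal B_j\subset\vartheta\mathcal B_k$. □

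## 3. Divergence theory for periodic matrices

Let the unknowns be grouped into identical cells indexed by $x\in\mathbb Z^d$. A cell may contain any number of mesh points and subdomains. A *periodic operator* and its *symbol* have the form
$$(Tu)_x=\sum_zT_zu_{x+z},\qquad T(\zeta)=\sum_zT_ze^{\zeta\cdot z},\quad\zeta\in\mathbb C^d,$$
with finitely many nonzero real matrices $T_z$.

Let $A$ be a symmetric periodic operator. Let the $s\ge1$ columns of $U$ form a basis of $\ker A(0)$, and those of $V$ a basis of the range of $A(0)$. For small $\zeta$, put
$$U(\zeta)=U-V(V^{\rm T}A(\zeta)V)^{-1}V^{\rm T}A(\zeta)U,\qquad S(\zeta)=U^{\rm T}A(\zeta)U(\zeta).$$
Thus $S$ is the Schur complement on the kernel, $U(0)=U$, and

$$A(\zeta)U(\zeta)=U(U^{\rm T}U)^{-1}S(\zeta). \tag{7}$$

We say that $A$ has *effective symbol* $Q$ if $S(i\xi)=Q(\xi)+O(|\xi|^{2m+1})$, with $Q$ as in Section 1. A change of the basis $U$ changes $Q$ by a congruence.

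The method is a periodic operator $T$, with the state of every cell partitioned into blocks in the same way. Fix an integer $r\ge1$ such that $T_z=0$ for $|z|_\infty>r$.

**Theorem 3.1.** *Let $A$ have an effective symbol that does not decouple. Assume that:*

(a) *$(I-T)J=MA$ for some periodic operators $J$ and $M$; and*

(b) *$\rho(T(i\xi))<1$ for $\xi\in2\pi(\mathbb Q^d\setminus\mathbb Z^d)$, and $T(0)^p$ converges to a projection of rank $s$ whose range is spanned by the columns of $J(0)U$.*

*Then:*

(1) *On every torus $(\mathbb Z/N\mathbb Z)^d$ with $N\ge2r+1$, $T$ diverges with bounded delays.*

(2) *There is an $N_0$ with the following property. Let $H$ be any finite matrix, with $I-H$ nonsingular, that contains the section of $T$ on the cells $|x|\le N_0$ as a principal block submatrix. Then $H$ diverges with bounded delays. If $\rho(H_{jj})<1$ for all $j$, so does its current-value variant.*

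Assumption (b) says that the synchronous method converges on every torus, and that its limit is undetermined only by the $s$ null vectors of the problem. In part (2), the domain, the boundary conditions and the method outside the patch are arbitrary.

**Proof.** For a letter $e=(k,j,z)$, where $k,j$ are blocks of a cell and $|z|_\infty\le r$, put $T_e=D_kT_zD_j$ and $z_e=z$. Then $T(\zeta)=\sum_eT_e\exp(\zeta\cdot z_e)$. Choose a maximal chain $0=W_0\subset W_1\subset\cdots$ of real subspaces invariant under all $T_e$. On each quotient $W_i/W_{i-1}$ the induced maps $F_e$ have no nontrivial common invariant subspace.

We call such a family a *factor* and write $F(\zeta)$ for its symbol. A factor is *critical* if $F(0)$ has the eigenvalue $1$. For a word $\alpha=e_n\cdots e_1$, put $F_\alpha=F_{e_n}\cdots F_{e_1}$ and $z_\alpha=\sum_l z_{e_l}$. For a critical factor define

$$P(\theta)=\lim_{n\to\infty}\frac1n\log\sum_{|\alpha|=n}\|F_\alpha\|e^{\theta\cdot z_\alpha},\qquad\theta\in\mathbb R^d. \tag{8}$$

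By submultiplicativity this limit is also the infimum over $n$. The function $P$ is finite and convex, and $P(0)\ge0$.

*Step 1: the eigenvalues near 1.* For small $\zeta$, let $\Pi(\zeta)$ be the spectral projection of $T(\zeta)$ for its $s$ eigenvalues near $1$. Choose $U$ so that each space $W_i\cap\operatorname{range}\Pi(0)$ is spanned by leading columns of $J(0)U$. Put $Z(\zeta)=\Pi(\zeta)J(0)U$, and define analytic matrices $\Lambda$ and $L$ by
$$(I-T(\zeta))Z(\zeta)=Z(\zeta)\Lambda(\zeta),\qquad\Pi(\zeta)=Z(\zeta)L(\zeta).$$
The projection $\Pi(\zeta)$ preserves every complexified $W_i$ and has constant rank on it. Hence $\Lambda(\zeta)$ is block upper triangular, with one diagonal block for each critical factor. The eigenvalues of that block are the numbers $1-\lambda$, where $\lambda$ runs through the eigenvalues of $F(\zeta)$ near $1$.

We have $L(I-T)=\Lambda L$ and $L(0)J(0)U=I$. Multiplying the symbol identity in (a) by $L(\zeta)$ on the left and $U(\zeta)$ on the right, and using (7), we get

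$$\Lambda(\zeta)=RQ(\zeta)+O(|\zeta|^{2m+1}) \tag{9}$$

with a constant real matrix $R$. Furthermore, for every real $\theta\ne0$,

$$w\mapsto\det\Lambda(w\theta)\quad\text{does not vanish identically.} \tag{10}$$

Otherwise the entire function $\det(I-T(w\theta))$ would vanish identically. Then $\det(I-T(i\xi))$ would vanish on the closure of $\mathbb R\theta$ modulo $2\pi\mathbb Z^d$. This closure is a subtorus of positive dimension and contains a point of $2\pi(\mathbb Q^d\setminus\mathbb Z^d)$, contrary to (b).

*Step 2: some critical factor has $P(0)>0$.* Suppose not, and fix a critical factor. We construct a norm and a cone, following the idea of [17]. For $0<t<1$, the norm $|v|_t=\sum_\alpha t^{|\alpha|}|F_\alpha v|$, with the empty word included, is finite. It satisfies $t\sum_e|F_ev|_t\le|v|_t$. Normalize these norms to have maximum $1$ on the unit sphere, and let $t\to1$ along a subsequence. We obtain a nonzero seminorm with

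$$\sum_e\|F_ev\|_*\le\|v\|_*. \tag{11}$$

Its null space is invariant, so it is a norm.

Let $\ell$ be a linear functional of dual norm $1$ with $\ell F(0)=\ell$. The set $\mathcal K_\ell=\{v:\ell(v)=\|v\|_*\}$ is a nonzero convex cone. For $v\in\mathcal K_\ell$,
$$\|v\|_*=\sum_e\ell(F_ev)\le\sum_e\|F_ev\|_*\le\|v\|_*,$$
so every $F_e$ preserves $\mathcal K_\ell$. Therefore $\mathcal K_\ell$ spans the whole space and has interior points. Different functionals give cones with disjoint interiors, so there are only countably many such $\ell$. The left eigenspace is thus one-dimensional. Since $F(0)^p$ converges, the eigenvalue $1$ is simple and all other eigenvalues have modulus less than $1$.

This holds for every critical factor, so $\Lambda(\zeta)$ is upper triangular. By (9), so is $RQ(\xi)$ for all $\xi$.

Let $\lambda(\zeta)$ be the eigenvalue of $F(\zeta)$ near $1$, and fix a real $\theta\ne0$. By (9) and (10),
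$$\lambda(w\theta)=1+cw^\nu+O(|w|^{\nu+1}),\qquad c\in\mathbb R\setminus\{0\},\quad\nu\ge2m.$$
For $0\ne v\in\mathcal K_\ell$, the function
$$f_n(w)=\ell(F(w\theta)^nv)=\sum_{|\alpha|=n}\|F_\alpha v\|_*\,e^{w\theta\cdot z_\alpha}$$
satisfies $|f_n(w)|\le f_n(\operatorname{Re}w)$. For small $w$, its dominant term is $\lambda(w\theta)^n$ times a coefficient close to $\ell(v)>0$. Taking $n$th roots gives $|\lambda(w\theta)|\le\lambda(\theta\operatorname{Re}w)$. Letting $w\to0$ with argument $\varphi$, we obtain
$$c\cos\nu\varphi\le c\cos^\nu\varphi\qquad\text{for all }\varphi.$$
Small $\varphi$ shows that $c>0$, and then $\varphi=2\pi/\nu$ shows that $\nu=2$. Hence $m=1$. Also, all diagonal entries of $RQ(\theta)$ are nonzero, so $R$ is nonsingular.

It follows that $Q(\theta)^{-1}Q(\xi)$ is upper triangular for every $\xi$. Write $Q(\theta)=C^{\rm T}C$ with $C$ upper triangular. Then
$$C^{-\rm T}Q(\xi)C^{-1}=C\,Q(\theta)^{-1}Q(\xi)\,C^{-1}$$
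is symmetric and upper triangular, hence diagonal. So $Q$ decouples, a contradiction.

From now on, fix a critical factor with $P(0)>0$. The growth it produces might drift out of any finite patch. The next two steps show that it can be confined.

*Step 3: there is a $\kappa>0$ such that*

$$P(\theta)\ge\kappa(1+|\theta|)\qquad\text{for all }\theta\in\mathbb R^d. \tag{12}$$

Fix $\theta\ne0$. We claim that there are arbitrarily small $w$ with $\operatorname{Re}w>0$ and $\rho(F(w\theta))>1$. Let $g(w)$ be the trace of the diagonal block of $\Lambda(w\theta)$ belonging to our factor. It is analytic, and $g(w)=O(|w|^2)$ by (9).

If the claim fails, then $\operatorname{Re}g\ge0$ on a right half-disc. This is impossible for an analytic function with a zero of finite order at least two, so $g\equiv0$. The eigenvalues $\lambda$ near $1$ then satisfy $|\lambda|\le1$ and $\sum(1-\lambda)=0$ on the half-disc. They all equal $1$, contrary to (10).

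Take such a $w$, and put $t=\operatorname{Re}w$ and $\gamma=\log\rho(F(w\theta))>0$. Let $N_n(u)=\sup_{\operatorname{Re}w'=u}\|F(w'\theta)^n\|$. For $t'>t$, the three-lines theorem gives
$$e^{\gamma n}\le N_n(t)\le N_n(0)^{1-t/t'}N_n(t')^{t/t'}.$$
The matrices $F(i\xi)$ are uniformly bounded and, by (b) and continuity, have spectral radius at most $1$. Their Schur forms show that $N_n(0)$ grows at most polynomially. Also, $N_n(t')$ is at most the sum in (8) at $t'\theta$. Hence $P(t'\theta)\ge\gamma t'/t$.

Since $t$ can be arbitrarily small, $P$ is positive everywhere and tends to infinity on every ray from the origin. For a finite convex function this implies (12).

*Step 4: the divergent schedule.* For $v\ne0$, the vectors $F_\beta v$ span the factor space as $\beta$ runs through the words shorter than its dimension. By compactness there is a $c_1>0$ such that
$$\sum_\beta|YF_\beta v|\ge c_1\|Y\|\,|v|$$
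for all matrices $Y$ and vectors $v$. Such connecting words are a standard tool for matrix products; see [10]. Put
$$a_n(z)=\sum_{|\alpha|=n,\ z_\alpha=z}\|F_\alpha\|.$$
Sum the preceding inequality over these $Y=F_\alpha$, select the best $\beta$, and apply (5). We find that for all $n,z,v$ there are a word $\beta$ and signs $\sigma_\alpha$ with

$$v'=\sum_{|\alpha|=n,\ z_\alpha=z}\sigma_\alpha F_\alpha F_\beta v,\qquad|v'|\ge c_2a_n(z)|v|. \tag{13}$$

Here $c_2>0$ and the bound on $|z_\beta|$ do not depend on $n,z,v$.

By (8) and (12), for every $n$ and $\theta$ some $z$ satisfies
$$a_n(z)e^{\theta\cdot z}\ge(2rn+1)^{-d}e^{\kappa n(1+|\theta|)}.$$
Fix $n$ so large that, for every $\theta$, for this $z$ and for every $\beta$,

$$c_2a_n(z)e^{\theta\cdot z'}\ge e^{2+|\theta|},\qquad z'=z+z_\beta. \tag{14}$$

Then fix $\varepsilon>0$ with $\varepsilon|z'|^2\le1$ for all possible $z'$.

Suppose that two vectors are available, and that their difference in cell $x$ lies in $W_i$ and has class $v$ in our factor $W_i/W_{i-1}$. Take $\theta=2\varepsilon x$, and choose $z$, $\beta$ and the signs as above. The words $\alpha\beta$ with nonzero products describe distinct paths of equal length from cell $x$ to cell $x'=x-z'$. They therefore define a signed sum. By Lemma 2.1, one round produces two vectors whose difference in cell $x'$ lies in $W_i$ and has class $v'$.

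We have $\varepsilon|x|^2-\varepsilon|x'|^2\ge\theta\cdot z'-1$. So (13) and (14) give

$$|v'|e^{-\varepsilon|x'|^2}\ge2\,|v|e^{-\varepsilon|x|^2}. \tag{15}$$

Since $a_n$ is bounded, (14) also gives $\theta\cdot z'\ge1$ when $|x|$ is large, and then $|x'|\le|x|$. Starting from $x=0$, all paths therefore stay in a fixed ball $|x|\le N_0$. Only finitely many signed sums occur, and by (15) the difference grows by a factor of at least $2^t$ in $t$ rounds.

For part (2), these signed sums involve only the given section of $T$, and their joint spectral radius exceeds $1$. By the Berger–Wang theorem [4], a finite set of matrices with joint spectral radius greater than $1$ has a product with spectral radius greater than $1$. Lemma 2.2 now applies.

For part (1), the condition $N\ge2r+1$ ensures that distinct paths from a given cell remain distinct on the torus and carry the same matrices. It remains to start the process. Take $u\in W_i\setminus W_{i-1}$, and consider the vector equal to $u$ in cell $0$, to $-u$ in one other cell, and to zero elsewhere. It has mean zero, so by (b) it equals $Ty^0-y^0$ for some $y^0$. □

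We remark that part (2) persists under sufficiently small perturbations of the section of $T$, because the spectral radius of a signed sum depends continuously on it. The following example verifies the hypotheses in standard cases and shows that the condition on $Q$ is sharp.

**Example 3.1.** (i) Discretize a constant-coefficient second-order system with symbol $Q$ by Lagrange elements of any degree on a $\mathbb Z^d$-periodic mesh. We show that the effective symbol is $Q$. The finite element function with coefficients $e^{i\xi\cdot x}w$ in cell $x$ has an expansion $\sum_{k\in2\pi\mathbb Z^d}\hat u_ke^{i(\xi+k)\cdot y}$, and
$$w^*A(i\xi)w=\sum_k\hat u_k^*Q(\xi+k)\hat u_k.$$
Thus the kernel consists of the constants, and we let $Uc$ represent the constant $c$. The number $c^*S(i\xi)c$ is the minimum of this energy over $w\in Uc+\operatorname{range}V$.

Let $|c|=1$. The minimizer has $\hat u_0=c+O(|\xi|)$, which gives the lower bound $c^*Q(\xi)c-O(|\xi|^3)$. The interpolant of $ce^{i\xi\cdot y}$ has energy $c^*Q(\xi)c+O(|\xi|^3)$ and kernel component $(I+O(|\xi|))c$, which gives the matching upper bound. Hence Theorem 3.1 applies to (3), whatever the number of elements per subdomain.

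(ii) Take the square of the standard difference Laplacian, with cells of $l^d$ grid points. Then $s=1$, and the only eigenvalue of $A(i\xi)$ that vanishes at $\xi=0$ is $\big(\sum_a(2-2\cos(\xi_a/l))\big)^2$. So $m=2$, and Theorem 3.1 applies.

(iii) Consider a periodic method (2) with $M$ of finite range, for one of these matrices. Assumption (a) is automatic. Assumption (b) holds whenever, on every torus, a synchronous step strictly decreases the energy of each nonconstant error. In particular, strict descent of the quadratic functional used in [2] does not prevent asynchronous divergence.

(iv) Suppose that $G^{\rm T}QG=\operatorname{diag}(q_i)$ with $m=1$. Each positive definite form $q_i$ is a finite sum $\sum_{z\in\mathbb Z^d}c_{iz}(z\cdot\xi)^2$ with $c_{iz}\ge0$ and with positive weights on the coordinate vectors. Then
$$A(i\xi)=G^{-\rm T}\operatorname{diag}\Big(\sum_zc_{iz}(2-2\cos z\cdot\xi)\Big)G^{-1}$$
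has effective symbol $Q$. In the basis $G$, the nodal Jacobi method with damping $1/2$ is a direct sum of irreducible lazy random walks. It satisfies (a) and (b). Its finite sections are nonnegative with spectral radius less than $1$, so they are asynchronously convergent [12]. Thus the conclusion of Theorem 3.1 fails for every decoupled symbol, for a suitable matrix and method.

## 4. The nonconvergence theory on general meshes

We now drop periodicity and assumption (b), and let each node have its own delay. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope. Let $Q(\xi)=\sum_{a,b}Q_{ab}\xi_a\xi_b$ be as in Section 1, with $Q_{ab}=Q_{ba}=Q_{ab}^{\rm T}$. Put
$$\mathcal L=-\sum_{a,b}Q_{ab}\partial_a\partial_b,\qquad a(u,v)=\sum_{a,b}\int\partial_av^{\rm T}Q_{ab}\partial_bu.$$
By Plancherel's theorem this form is coercive on $H_0^1(\Omega)^s$. For (3) it coincides there with the usual elastic energy form.

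Let $V_h\subset H_0^1(\Omega)^s$ be the Lagrange space of fixed degree $q\ge1$ on a shape-regular, quasi-uniform simplicial mesh of size $h$, and let $A$ be the stiffness matrix. Each block $y_j$ is now a copy of the $s$ values at one interior node $x_j$, so that $(Ju)_j=u(x_j)$. Every interior node has at least one copy. A method satisfying (4) has *reach* $\delta$ if $H$ and $M$ couple only nodes at distance at most $\delta$.

**Theorem 4.1.** *If $Q$ does not decouple, there is a $\delta_0>0$, depending only on $\Omega$, $Q$, $q$ and the mesh constants, such that for $h\le\delta_0$ no such method of reach $\delta_0$ is asynchronously convergent. In particular, each of them has $\rho(|H|)\ge1$.*

We need an interior convergence result of a standard kind. We include a proof for systems.

**Lemma 4.1.** *Let $u_h$ be finite element functions on meshes of the above class that cover a ball $B$, with $h\to0$. Let $f$ be bounded, and assume that $a(u_h,\phi)=\int f\cdot\phi$ for all finite element functions $\phi$ supported in $B$. If $u_h\to u$ in $H^1(B)^s$, then $u_h\to u$ uniformly on compact subsets of $B$.*

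**Proof.** Write $B_t$ for the ball of radius $t$ about the origin. We claim that there are $\omega\in(0,1/4)$ and $\eta>0$ with the following property. If $v$ is a discrete solution in $B_1$, with mesh size at most $\eta$, $|f|\le\eta$ and $\int_{B_1}|\nabla v|^2\le1$, then $\int_{B_\omega}|\nabla v|^2\le\omega^{d-1}$.

Suppose that for a given $\omega$ there are counterexamples with $\eta\to0$. After subtracting constants and taking a subsequence, they converge weakly in $H^1$ and strongly in $L^2$ to a solution of $\mathcal Lv_\infty=0$ with $v_\infty(0)=0$. Interior regularity [13] gives $|v_\infty(y)|\le C|y|$ on $B_{1/2}$.

Let $\chi$ be a smooth cutoff between $B_\omega$ and $B_{2\omega}$ with $|\nabla\chi|\le2/\omega$. The superapproximation estimate [15] for the nodal interpolant,
$$\|\chi^2v-I_h(\chi^2v)\|_{H^1}\le C_\chi h\|v\|_{H^1(B_1)},$$
shows that $a(v,\chi^2v)\to0$. Moreover,
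$$a(\chi v,\chi v)=a(v,\chi^2v)+\int v^{\rm T}Q(\nabla\chi)v.$$
Coercivity now gives $\limsup\int_{B_\omega}|\nabla v|^2\le C\omega^d$, with $C$ independent of $\omega$. For small $\omega$ this is a contradiction, and the claim follows.

The function $\omega^{-1/2}v(\omega\,\cdot)$ satisfies the hypotheses of the claim again, as long as its mesh size is at most $\eta$. Iterating, we get $\int_{B(x,t)}|\nabla u_h|^2\le Ct^{d-1}$ for small $t\geq h/\eta$, uniformly for $x$ in a compact subset of $B$. The inverse inequality extends this bound to smaller $t$. By Morrey's Dirichlet growth theorem [13], the $u_h$ are locally bounded in $C^{1/2}$, which implies the assertion. □

**Proof of Theorem 4.1.** Suppose that a method of reach $\delta\ge h$ is asynchronously convergent. We show that $\delta$ is bounded below. Take the norms from Lemma 2.3.

Let $u\in V_h$, and suppose that $Au$ vanishes at all nodes within distance $\delta$ of a set $O$. By (4), $(HJu)_k=u(x_k)$ for $x_k\in O$. Since $\vartheta<1$, we obtain the maximum principle

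$$\max_{x_k\in O}\|u(x_k)\|_k\le\max\{\|u(x_j)\|_j:x_j\notin O,\ \operatorname{dist}(x_j,O)\le\delta\}. \tag{16}$$

Call $g\ne0$ a *splitting vector* if $Q(\xi)g=\sigma(\xi)e$ for a fixed vector $e$ and a scalar form $\sigma$. Then $g\cdot e\ne0$, and the decomposition $\mathbb Rg\oplus e^\perp$ is orthogonal for every $Q(\xi)$. Split off such vectors for as long as possible. Since $Q$ does not decouple, a nonzero summand without splitting vectors remains. We use only functions with values in that summand, and so we may assume that $Q$ has no splitting vector.

Put
$$\beta_k=\max_{|e|=1}\|e\|_k,\qquad\beta(O)=\max_{x_k\in O}\beta_k.$$

*Step 1: the norms decrease inwards.* We show that there are $\gamma<1$ and $R\geq2$, independent of the mesh and the method, such that

$$\beta_k\le\gamma\,\beta(B(x_k,2R\delta))\qquad\text{whenever }B(x_k,4R\delta)\subset\Omega. \tag{17}$$

For a unit vector $e$, consider the linear map $w\mapsto(\mathcal Lw,e\cdot w)$. It takes homogeneous quadratic vector fields to pairs consisting of a vector and a quadratic form. This map is onto. Otherwise a nonzero functional annihilating its range would give $Q_{ab}g=\sigma_{ab}e$ for all $a,b$, with $g\ne0$, and $g$ would be a splitting vector.

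Hence there are homogeneous quadratic fields $w_e$, depending continuously on $e$, with $\mathcal Lw_e=0$ and $e\cdot w_e(y)=-|y|^2$. For a fixed small $t>0$, the solutions $v_e=e+tw_e$ satisfy
$$v_e(0)=e,\qquad|v_e(y)|\le1-t/2\quad(1\le|y|\le2).$$

In the variable $y=(x-x_k)/(R\delta)$ the mesh size is at most $1/R$. Let $\chi$ be a smooth cutoff equal to $1$ on $B_3$ and compactly supported in $B_4$. Let $u$ be the Galerkin approximation of $\chi v_e$ among the finite element functions supported in $B_4$. It satisfies the homogeneous discrete equations in $B_3$.

By Céa's lemma and Lemma 4.1, $|u-v_e|\le t/8$ on $B_2$ once $R$ is large. The choice of $R$ is uniform, because Lemma 4.1 holds for every sequence of meshes and the $v_e$ form a bounded set in a finite-dimensional space. Applying (16) with $O=B(x_k,R\delta)$ gives
$$\|e\|_k\le\|u(x_k)\|_k+\frac t8\beta_k\le\Big(1-\frac t4\Big)\beta(B(x_k,2R\delta)).$$
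This proves (17).

*Step 2: the total decrease is bounded.* Fix concentric balls $\Omega_l$ of radius $l\varrho$, $l=1,\dots,5$, contained in $\Omega$. We show that, for small $\delta$,

$$\beta(\Omega_3)\le C\beta(\Omega_2), \tag{18}$$

with $C$ independent of the mesh and the method.

Fix $x\in\overline{\Omega}_3$. The values $u(x)$ of the solutions $u\in H_0^1(\Omega)^s$ of $\mathcal Lu=f$, $f\in C_c^\infty(\Omega_1)^s$, span $\mathbb R^s$. Indeed, suppose that $c$ is orthogonal to all of them. We have $c\cdot u(x)=\int\Gamma\cdot f$, where $\Gamma\in L^1(\Omega)^s$ is the Dirichlet Green function for the point load $c$ at $x$. So $\Gamma$ vanishes on $\Omega_1$. It is analytic on the connected set $\Omega\setminus\{x\}$, so it vanishes almost everywhere. Hence $c=0$.

By compactness, finitely many of these solutions span $\mathbb R^s$ at every point of $\overline{\Omega}_3$. By Lemma 4.1, their Galerkin approximations converge uniformly there. Thus, for small $h$, for each node $x_k\in\Omega_3$ and each unit vector $e$ there is a $u\in V_h$ such that $u(x_k)=e$, $|u|\le C$ on $\Omega_3$, and $Au=0$ at all nodes farther than $h$ from $\Omega_1$. If $2\delta<\varrho$, we can apply (16) with $O=\Omega\setminus\Omega_2$, which gives (18).

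Finally, let $4R\delta<\varrho$. Applying (17) a total of $n=\lfloor\varrho/(2R\delta)\rfloor$ times and then (18), we get
$$0<\beta(\Omega_2)\le\gamma^n\beta(\Omega_3)\le C\gamma^n\beta(\Omega_2).$$
This is impossible for small $\delta$. The last assertion of the theorem follows because $\rho(|H|)<1$ implies asynchronous convergence [8,12]. □

For the multisplitting method itself, Theorem 4.1 has the following consequence.

**Theorem 4.2.** *Let $A$ be as in Theorem 4.1. Let every $B_k$ be block diagonal, with each diagonal block belonging to a set of nodes of diameter at most $\Delta$. If*
$$(\Delta+h)\max_k\mu_k\le\delta_0,$$
*then method (2), with nodewise delays, is not asynchronously convergent for any real weighting matrices $E_k$.*

**Proof.** The matrices $B_k^{-1}$ and $B_k^{-1}C_k=I-B_k^{-1}A$ couple only nodes at distance at most $\Delta+h$. Hence $H$ and
$$M=\sum_kE_k\sum_{l<\mu_k}(B_k^{-1}C_k)^lB_k^{-1}$$
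have reach $\delta_0$, and Theorem 4.1 applies. □

## 5. Conclusion and remarks

In the two settings above, convergence of a local linear method for all delays forces the operator to be a direct sum of scalar second-order operators. The delay-independent theory known for H-matrices therefore has no analogue in these settings for isotropic elasticity or, in the periodic setting, for the biharmonic equation.

These are worst-case results. The schedules may read old values out of order, as the standard model permits, and we have not treated in-order delivery. In Theorem 3.1 the delay bound and $N_0$ depend on the method, so there is no conflict with results that adapt the damping to a known delay bound [1,6,9]. The theorems do not cover coarse spaces, nonlocal auxiliary variables, or models in which the whole vector is read at a single time.

## References

[1] H. Avron, A. Druinsky, A. Gupta, Revisiting asynchronous linear solvers: provable convergence rate through randomization, J. ACM 62 (6) (2015), Article 51.

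[2] Z.-Z. Bai, On the convergence of parallel nonstationary multisplitting iteration methods, J. Comput. Appl. Math. 159 (2003) 1–11.

[3] Z.-Z. Bai, D.-R. Wang, D.J. Evans, A class of asynchronous matrix multi-splitting multi-parameter relaxation iterations, J. Comput. Math. 16 (1998) 221–238.

[4] M.A. Berger, Y. Wang, Bounded semigroups of matrices, Linear Algebra Appl. 166 (1992) 21–27.

[5] R. Bru, L. Elsner, M. Neumann, Models of parallel chaotic iteration methods, Linear Algebra Appl. 103 (1988) 175–192.

[6] E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605, 2026.

[7] M.J. Castel, V. Migallón, J. Penadés, Convergence of non-stationary parallel multisplitting methods for Hermitian positive definite matrices, Math. Comp. 67 (1998) 209–220.

[8] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

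[9] A. El Kerim, P. Gosselet, F. Magoulès, Asynchronous global-local non-invasive coupling for linear elliptic problems, arXiv:2211.13073, 2022.

[10] D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices, Israel J. Math. 170 (2009) 355–394.

[11] A. Frommer, H. Schwandt, D.B. Szyld, Asynchronous weighted additive Schwarz methods, Electron. Trans. Numer. Anal. 5 (1997) 48–61.

[12] A. Frommer, D.B. Szyld, On asynchronous iterations, J. Comput. Appl. Math. 123 (2000) 201–216.

[13] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, Princeton, 1983.

[14] G. Kresin, V. Maz'ya, Maximum Principles and Sharp Constants for Solutions of Elliptic and Parabolic Systems, American Mathematical Society, Providence, 2012.

[15] J.A. Nitsche, A.H. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974) 937–958.

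[16] D.P. O'Leary, R.E. White, Multi-splittings of matrices and parallel solution of linear systems, SIAM J. Algebraic Discrete Methods 6 (1985) 630–640.

[17] V.Yu. Protasov, When do several linear operators share an invariant cone?, Linear Algebra Appl. 433 (2010) 781–789.
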